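# Tight Bounds for Model Parallel Stochastic Optimization with a Sparsity Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Model parallel methods split a model into $M$ blocks and obtain a stochastic gradient for one block at a time. Their iteration bounds for nonconvex problems are of order $M\epsilon^{-4}$, even when the regularizer keeps almost every block at zero. We determine how far this can be improved. Let the loss be nonnegative, $L$-smooth and at most $\Delta$ at the origin, and let the penalty be the group lasso with weight $\lambda$. With noise level $\sigma>0$, minibatch size $N$ and delay $T$, the optimal number of block gradients is of order
$$\min\Big\{M,\frac{L\Delta}{\lambda^2}\Big\}\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big)+M\frac{L\Delta}{\lambda\epsilon}\Big(1+\frac{\sigma^2}{N\lambda^2}\Big)+T\frac{L\Delta}{\epsilon^2}$$
for $\epsilon\ll\lambda\ll\sqrt{L\Delta}$. The lower bound holds for all randomized methods, and its middle term is also necessary for the $\ell_1$ penalty. Thus a large sparse model takes $\Theta(1/\epsilon)$ passes over its blocks, however small the noise is. With exact gradients, we show that $1+o(1)$ passes suffice.

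## 1 Introduction

Sparse models are commonly trained by solving
$$\min_{x\in\mathbb R^d}\ \Psi(x):=f(x)+h(x),\qquad f(x)=\mathbb E_\xi F(x;\xi),\qquad h(x)=\sum_{j=1}^M h_j(x_j),\tag{1}$$
where $x_1,\dots,x_M$ are the blocks of $x$, the loss $f$ is smooth and may be nonconvex, and $h$ is convex. The standard examples of $h$ are the lasso $\lambda\|x\|_1$, the group lasso $\lambda\sum_j\|x_j\|$ and the elastic net.

When the model is large, its blocks are kept on different servers. A worker reads a possibly outdated model and returns a minibatch gradient for one block. Zhu and Niu (2018) study such a method, AsyB-ProxSGD, with uniformly sampled blocks. In the notation of Section 2, they state that it brings the norm of the gradient mapping down to $\epsilon$ within
$$K=O\Big(\frac{ML\Delta\sigma^2}{N\epsilon^4}\Big)\tag{2}$$
block updates. This count is the same with or without a penalty. Yet their motivating problems have nonnegative losses and penalties meant to switch most of the model off. One would hope not to pay for those blocks.

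In this paper, we find how much of the factor $M$ can be saved. At any point that is no worse than the origin, only $O(s)$ blocks have a gradient comparable to $\lambda$, where $s=L\Delta/\lambda^2$. A method can concentrate on these, provided that it notices when they change.

Our contributions are as follows. A working set method replaces $M$ by $\min\{M,s\}$ in (2), at the price of $O(L\Delta/(\lambda\epsilon))$ coarse scans of the whole model. Our main result is that both parts are optimal for the group lasso, and that the cost of the scans is also unavoidable for the lasso. The proof builds a valley along which the active coordinate changes $L\Delta/(\lambda\epsilon)$ times. Finally, the scans are forced by noise: with exact gradients, the inactive blocks can be monitored through the active ones.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\nabla_j$ for the gradient in block $j$, and $e_k$ for a coordinate vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

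### 2.1 Sparse Stochastic Optimization Problems

**Assumption 1 (Lipschitz gradient).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Unbiased gradient, bounded variance).** For all $x$, $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3 (Nonnegative loss, sparsity penalty).** We have $f\ge0$ and $f(0)\le\Delta$. Each $h_j$ is closed and convex, with $h_j(0)=0$ and $h_j(x_j)\ge\lambda\|x_j\|$.

Assumption 3 is our addition to the setting of Zhu and Niu. It holds for elastic net logistic regression, their test problem, with $\Delta=\log2$. Put
$$s:=L\Delta/\lambda^2.$$
Since $f(x-\nabla f(x)/L)\ge0$, smoothness gives
$$\|\nabla f(x)\|^2\le2Lf(x)\le2L\Psi(x).\tag{3}$$
In particular the origin is critical if $s\le1/2$. We assume $s\ge1$ and $0<\epsilon\le\lambda$ throughout.

### 2.2 Proximal Gradient and Stationarity

Let $\mathrm{prox}_{\eta h}(x)$ minimize $h(y)+\|y-x\|^2/(2\eta)$ over $y$. The gradient mapping and the residual are
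$$P_\eta(x):=\frac{x-\mathrm{prox}_{\eta h}(x-\eta\nabla f(x))}{\eta},\qquad \operatorname{res}(x):=\operatorname{dist}\big(0,\nabla f(x)+\partial h(x)\big).$$

**Definition 1 (Accuracy).** A point $x$ is *$\epsilon$-accurate* if $\|P_\eta(x)\|\le\epsilon$ for some $\eta\in(0,1/L]$.

Our lower bounds use this definition. Our algorithms achieve the stronger property $\operatorname{res}(x)\le\epsilon$ (see Lemma 1).

### 2.3 Parallel Stochastic Optimization

**Definition 2 (Block method).** A block method with minibatch size $N$ and delay $T$ makes calls $k=1,\dots,K$. Call $k$ names a block $j_k$ and any point $y^k$. Its answer is $\frac1N\sum_{i=1}^N\nabla_{j_k}F(y^k;\xi_{k,i})$, computed from fresh independent samples. The pair $(j_k,y^k)$ may depend on a random seed and on the answers to calls $1,\dots,k-T-1$. The output may depend on the seed and all answers.

The method knows $h$ and all parameters, and its other computations are free. AsyB-ProxSGD with all delays equal to $T$ is a block method. Conversely, a block method can run whenever delays are at most $T$, by holding back early answers. We refer to $M$ calls as a *pass*.

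## 3 Scan-ProxSGD: Block Proximal Stochastic Gradient with Occasional Scans

A zero block is stationary as long as its gradient has norm at most $\lambda$. If that norm is well below $\lambda$, the block can be ignored until the model has moved a distance of order $\lambda/L$. Moreover, this test needs the gradient only to accuracy of order $\lambda$.

Let $\theta=1/40$, $J=\lceil L\Delta/(\theta\epsilon)^2\rceil$, $I=\lceil\lambda/\epsilon\rceil$, and $B_a=1+\lceil\sigma^2/(N\theta^2a^2)\rceil$ for $a\in\{\lambda,\epsilon\}$.

**Algorithm 1 (Scan-ProxSGD).** Set $x^0=0$. For $t=0,\dots,J-1$:

1. *Scan* if $t=0$, if $\|x^t-y\|>\lambda/(8L)$, or if the last scan was $I$ steps ago. To scan, set $y=x^t$ and, for every $j$, let $u_j$ be the average of $B_\lambda$ calls to block $j$ at $y$.
2. Let $\mathcal W_t=\{j:\|u_j\|>\lambda/2\ \text{or}\ x_j^t\ne0\}$.
3. For $j\in\mathcal W_t$, let $v_j$ be the average of $B_\epsilon$ calls to block $j$ at $x^t$, and set $x_j^{t+1}=\mathrm{prox}_{h_j/(2L)}(x_j^t-v_j/(2L))$. The other blocks stay at zero.

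Output $x^{t+1}$ for a uniformly random $t$.

Each batch of calls is followed by $T$ dummy calls, so that its answers have arrived. Workers keep the minibatch size $N$, and the servers do the averaging.

## 4 Complexity Analysis

### 4.1 Metrics

Fix a penalty, such as the lasso. Let $K^*$ be the least $K$ such that, for every choice of block sizes, some block method with $K$ calls returns an $\epsilon$-accurate point with probability at least $2/3$ on every problem satisfying Assumptions 1–3. Define
$$K_{\rm step}=\min\{M,s\}\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big),\qquad K_{\rm scan}=M\frac{L\Delta}{\lambda\epsilon}\Big(1+\frac{\sigma^2}{N\lambda^2}\Big),\qquad K_{\rm wait}=T\frac{L\Delta}{\epsilon^2}.$$

### 4.2 Theoretical Results

We begin with the lower bound. All proofs are in the appendices.

**Theorem 1.** Let $\sigma>0$, $s\ge C$ and $\epsilon\le c\lambda$. For all $M,N\ge1$ and $T\ge0$:

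(a) For the group lasso, $K^*\ge c\,(K_{\rm step}+K_{\rm scan}+K_{\rm wait})$.

(b) For the lasso, $K^*\ge c\,K_{\rm scan}$.

(c) For the group lasso, a method that draws its blocks independently and uniformly needs $cM\frac{L\Delta}{\epsilon^2}\big(1+\frac{\sigma^2}{N\epsilon^2}\big)$ calls.

**Theorem 2.** Under Assumptions 1–3, Algorithm 1, aborted after $C(K_{\rm step}+K_{\rm scan}+K_{\rm wait})$ calls, returns a point with $\operatorname{res}(x)\le\epsilon$ with probability at least $2/3$.

The condition $\sigma>0$ in Theorem 1 cannot be dropped.

**Theorem 3.** Under Assumptions 1–3 with $\sigma=0$, some block method has the same guarantee with at most
$$M+C\frac{L\Delta}{\epsilon^2}(s+T)+C\frac{L\Delta}{\lambda\epsilon}\,s^5\log\frac{2ML\Delta}{\epsilon^2}$$
calls.

Letting the model grow gives the number of passes.

**Corollary 1.** Take the lasso or the group lasso, with $s\ge C$ and $\epsilon\le c\lambda$. As $M\to\infty$ with the other parameters fixed,
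$$\frac{K^*}M=\Theta\Big(\frac{L\Delta}{\lambda\epsilon}\Big(1+\frac{\sigma^2}{N\lambda^2}\Big)\Big)\quad\text{if }\sigma>0,\qquad\qquad \frac{K^*}M\le1+o(1)\quad\text{if }\sigma=0.$$

**Remark 1.** (Dependence on the number of blocks) By part (c), no step size, momentum or server rule improves (2) under uniform sampling. Choosing blocks adaptively improves it by the factor $M/s$ when $M\ge s$ and $\epsilon\to0$. For the group lasso nothing more is possible, and the optimal rate in this regime is $\epsilon^2=\Theta\big(L\Delta\sigma/(\lambda\sqrt{NK})\big)$, which does not involve $M$.

**Remark 2.** (Linear speedup) For the group lasso, delay costs only a constant factor exactly when $K_{\rm wait}=O(K_{\rm step}+K_{\rm scan})$. In the regime of Remark 1, this means $T=O\big((\sigma/\lambda)\sqrt{K/N}\big)$, where $K$ is the optimal count without delay.

**Remark 3.** (Status of the benchmark) We use (2) only for comparison, because it does not hold for the AsyB-ProxSGD update as stated. Take $M=N=1$, $T=0$, $h=|x|$, $F=x^2/2\pm4x$ with a fair sign, and a constant step $\eta\le1/2$. From any point, the next iterate has $|x|\ge3\eta$ with probability at least $1/2$, and then $|P_\eta(x)|\ge1$. Gao et al. (2024) give an example of this kind. Averaging answers before the proximal step removes the obstacle.

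## 5 Hard Instances

We now describe the instances behind Theorem 1, with $\lambda=1$. Fix a $C^\infty$ function $\omega$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\omega'>0$ in between, and let $\chi=1-\omega$. Fix a $C^\infty$ nondecreasing $\beta\ge0$ with $\beta'=3$ on $[-1,7]$ and $\beta'=0$ outside $(-2,8)$.

**Setup.** A *chain* with parameter $\kappa$ is a $C^\infty$ function $U:\mathbb R^n\to\mathbb R$ such that:

- if $z_k=\dots=z_n=0$, then $\partial_lU(z)=0$ for all $l>k$;
- $|\partial_lU|\le\kappa$ for all $l$, $\|\nabla^2U\|\le C$, and both $U$ and $\langle\nabla U(z),z\rangle$ are bounded.

Give every block one *anchor* coordinate and $n$ groups of $d_0$ further coordinates. Link $l$ of the chain is assigned a random block $b_l$ and an independent uniform position in group $l$ of that block. Call the resulting coordinate $a_l$. With $z=z(x)=(x_{a_1},\dots,x_{a_n})$, set
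$$f(x)=f_0(x)+\chi(\|x\|/r)\,U(z),\tag{4}$$
where $f_0$ does not depend on the $a_l$ and $r\ge1$ is large. Below, $\alpha$ is a small parameter of order $\epsilon$.

**The dense chain.** Draw the $b_l$ independently and uniformly from $\{1,\dots,m\}$. Let $o_j$ be the unit anchor vector of block $j$. Let $H(x_j)$ equal $\|x_j\|^2/2$ in the unit ball and $\|x_j\|-1/2$ outside. With $z_0=2\alpha$, put
$$f_0=\sum_{j\le m}\Big(\tfrac12\|x_j-3o_j\|^2-H(x_j)\Big),\qquad U=-\alpha^2\sum_{l=1}^n\omega(z_{l-1}/\alpha)\,\beta(z_l/\alpha).\tag{5}$$
Here $f_0$ keeps $m$ blocks active and cancels their penalty. This instance gives $K_{\rm step}$ and $K_{\rm wait}$.

**The sparse valley.** To obtain $K_{\rm scan}$, each link must lower $\Psi$ by only $O(\alpha)$, although activating it takes a gradient of order one. By (3), old links must therefore be switched off again, and with almost no loss. We pass a fixed amount of $\ell_1$ mass from each coordinate to the next.

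For $z\in\mathbb R^{n_0}$, put $z_0=z_{n_0+1}=0$, and let $z_{-i}$ be $z$ without coordinates $i$ and $i+1$. Define
$$\psi_i(z)=\chi(2\|z_{-i}\|)\,\chi(-2z_i)\,\chi(-2z_{i+1}),\qquad \Gamma=1-\prod_{i=1}^{n_0-1}(1-\psi_i),$$
$$w_k=1-\chi(z_{k-1})\chi(z_k)\chi(z_{k+1}),\qquad \rho=\sum_kw_kz_k,\qquad \mu=\frac1\rho\sum_kk\,w_kz_k.$$
Thus $\Gamma$ tests whether $z$ is concentrated on two adjacent coordinates, $\rho$ is its mass, and $\mu$ is its position. Fix an absolute constant $\ell\ge\max\{18,\,8\|\beta\|_\infty\|\chi'\|_\infty\}$ and set
$$\Phi(\rho)=8\int_{-\infty}^\rho\omega(t-5)\chi(t-\ell)\,dt,\qquad W=\Phi(\rho)+\alpha\mu\,\Phi(\rho)\big(\Phi(\rho)-9\big),$$
with $W=0$ for $\rho\le6$. One stage of the valley is
$$R=\Gamma W+R_0,\qquad R_0(z)=\beta(z_1)\,\psi_1(2z)\,\chi\big(2(z_1+z_2)/\ell\big).$$
Take $n_0=\lfloor c_0/\alpha\rfloor$, with $c_0$ an absolute constant so small that, for small $\alpha$ and $|\mu|\le n_0+2$,
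$$\tfrac12\Phi\le W\le\tfrac32\Phi,\qquad \tfrac12\Phi'\le W_\rho\le\tfrac32\Phi'.\tag{6}$$

The function $\|z\|_1-R(z)$ has a floor near $\rho=\ell+2$, which tilts forward. It also has a ridge near $\rho=6$, which tilts backward. The term $R_0$ opens a way from the origin to the floor. The opposite tilts are what rule out saddle points.

Finally, we join $q$ stages $z^{(1)},\dots,z^{(q)}$, so that $n=qn_0$, and take $f_0$ constant:
$$U=-R(z^{(1)})-\sum_{i=2}^q\omega\big(z^{(i-1)}_{n_0}-8\big)R(z^{(i)}).\tag{7}$$

## 6 Related Work

Ghadimi et al. (2016) analyze nonconvex proximal SGD with large minibatches, and Gao et al. (2024) reach the same order with small ones by using momentum. Xu and Yin (2015) study block updates, and Xu et al. (2022) study delays. For unregularized problems, Carmon et al. (2020) and Arjevani et al. (2023) prove the $\epsilon^{-2}$ and $\epsilon^{-4}$ lower bounds. The function $U$ in (5) is a variant of their chain, and hiding the next link behind a rare sample is the idea of Arjevani et al. Charging one delay per link is standard (Woodworth et al., 2018). Hannah et al. (2019) give a lower bound for asynchronous block methods on strongly convex problems. These bounds do not show what a sparsity penalty can save.

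Working sets are an established tool for sparse problems (Johnson and Guestrin, 2015). Bertrand et al. (2022) prove convergence and local rates for convex losses with possibly nonconvex penalties. Our support count in Lemma 2 follows the approach of Xiao and Zhang (2013). Dorn (2026) counts queries when a gradient residual has an unknown sparse support, and also combines working set steps with scans. Here no gradient is assumed sparse, and the relevant blocks keep changing. We know of no earlier bound with the term $K_{\rm scan}$.

Hiding a path in a tube goes back to Hirsch et al. (1989) and Vavasis (1993). Our valley must in addition run along the kinks of a prescribed penalty. Theorem 3 uses symmetric differences and concentration as in Shamir (2017). It is related to locating large gradient entries from function values (Qiu and Tong, 2024), which our oracle does not provide.

## 7 Concluding Remarks

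We determined, up to absolute constants, the number of delayed stochastic block gradients needed for nonconvex group lasso problems with a nonnegative loss. For the lasso, our bounds match whenever $K_{\rm scan}$ dominates, and we have not shown that the other two terms are necessary.

The lower bounds use high-dimensional blocks, whose size grows as $\sigma\to0$. They do not cover variance reduction, which reuses samples and needs a smoothness bound on each sample loss. The upper bounds hold with constant probability, and Theorem 3 relies on exact arithmetic.

## Appendix A. Auxiliary Lemmas

**Lemma 1.** We have $\|P_\eta(x)\|\le\operatorname{res}(x)$. If $\eta\le1/L$, then $\operatorname{res}(x-\eta P_\eta(x))\le2\|P_\eta(x)\|$.

*Proof.* For $p\in\partial h(x)$ we have $x=\mathrm{prox}_{\eta h}(x+\eta p)$, so the first claim follows from nonexpansiveness. The second follows from $P_\eta(x)-\nabla f(x)\in\partial h(x-\eta P_\eta(x))$ and Assumption 1. ∎

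**Lemma 2.** In Algorithm 1, let $d^t=x^{t+1}-x^t$ and $E^t=(v_j-\nabla_jf(x^t))_{j\in\mathcal W_t}$. Then
$$\Psi(x^{t+1})\le\Psi(x^t)-L\|d^t\|^2+\|E^t\|^2/(2L),$$
and $x^{t+1}$ has at most $4(L\Psi(x^t)+\|v\|^2)/\lambda^2$ nonzero blocks.

*Proof.* For $j\in\mathcal W_t$ we have $-v_j-2Ld_j^t\in\partial h_j(x_j^{t+1})$. Hence $\langle v,d^t\rangle+h(x^{t+1})-h(x^t)\le-2L\|d^t\|^2$. Adding the smoothness inequality and applying Young's inequality to $\langle E^t,d^t\rangle$ gives the first claim.

The set $\partial h_j(0)$ contains the ball of radius $\lambda$. So $x_j^{t+1}\ne0$ requires $\|2Lx_j^t-v_j\|>\lambda$, and therefore $\|x_j^t\|>\lambda/(4L)$ or $\|v_j\|>\lambda/2$. The count follows from $\lambda\sum_j\|x_j^t\|\le\Psi(x^t)$. ∎

**Lemma 3.** Let $h$ be the lasso or group lasso with $\lambda=1$, let $U$ be a chain, and let $f_0$ be constant or as in (5). For some $r$ independent of $d_0$, the function (4) has a $C$-Lipschitz gradient, and $\operatorname{res}(x)\ge1/2$ whenever $\|x\|\ge r$.

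*Proof.* Since $U$ and $\nabla U$ are bounded, the Hessian terms involving derivatives of the cutoff tend to zero uniformly as $r\to\infty$. Each summand of $f_0$ in (5) contributes at least $\|x_j\|^2-4\|x_j\|\ge-4$ to $\langle\nabla f_0(x),x\rangle$. Also $t\chi'(t)$, $U$ and $\langle\nabla U,z\rangle$ are bounded. Hence $\langle\nabla f(x),x\rangle\ge-A$ for some $A$ independent of $r$ and $d_0$. Every $p\in\partial h(x)$ satisfies $\langle p,x\rangle=h(x)\ge\|x\|$, so $\operatorname{res}(x)\ge1-A/\|x\|$. ∎

## Appendix B. Complexity Analysis

### B.1 Milestone Lemmas

**Lemma 4 (Hiding).** Let $U$ be a chain with $n\ge2$, and let $\sigma,\epsilon>0$. Suppose that, given $b_1,\dots,b_{l-1}$, the block $b_l$ is uniform on a set of at least $m$ blocks. For large $d_0$, there are sample losses for (4) that satisfy Assumption 2 and have the following property. Every block method with
$$K\le cn\Big[m\Big(1+\frac{\sigma^2}{N\kappa^2}\Big)+T\Big]$$
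outputs a point with $\|x\|>2r$ or $|z_n|<\epsilon$ with probability at least $2/3$, over the $a_l$, the samples and the seed. For uniformly sampled $j_k$, one may replace $m$ by $M$.

**Lemma 5 (Dense chain).** Let $\alpha\le1/2$. The function $U$ in (5) is a chain with $\kappa=C\alpha$, and $f(0)-\inf f\le C(m+n\alpha^2)$. For the group lasso, $\|x\|<r$ and $\operatorname{res}(x)\le\alpha/2$ imply $z_n\ge2\alpha$.

**Lemma 6 (Sparse valley).** Let $\alpha\le c$. The function $U$ in (7) is a chain with $\kappa=C$, and $|U|\le Cq$. Suppose that $h$ is the lasso, or that $h$ is the group lasso and the $b_l$ are distinct. Then $\|x\|<r$ and $\operatorname{res}(x)\le c\alpha$ imply $z_n\ge10$.

**Lemma 7 (Monitoring).** Let $\sigma=0$ and suppose that $\nabla f(0)$ is known. Let $y$ have at most $12s$ nonzero blocks and $\Psi(y)\le\Delta$. For $p\le1/2$, one batch of $Cs^5\log(M/p)$ calls estimates all the numbers $\|\nabla_jf(y)\|^2$ within $\lambda^2/8$, with probability at least $1-p$.

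### B.2 Proof of Theorem 1

Let $L_0\ge1$ be the absolute Lipschitz constant in Lemma 3. Substitute $x=(\lambda L_0/L)x'$ and $\Psi=(\lambda^2L_0/L)\Psi'$. This divides $\epsilon$ and $\sigma$ by $\lambda$ and preserves $s$ and all the bounds. So assume $\lambda=1$, $L=L_0$ and $\Delta=s/L_0$.

Take $\alpha=4\epsilon$ for the dense chain and $\alpha=C\epsilon$ for the valley. By Lemmas 3, 5 and 6, $\operatorname{res}(x)\le2\epsilon$ implies $\|x\|<r$ and $z_n\ge2\epsilon$. By Lemma 1, an $\epsilon$-accurate point lies within $\epsilon$ of such a point, so it has $\|x\|\le2r$ and $z_n\ge\epsilon$. A method within the budget of Lemma 4 therefore succeeds with probability at most $1/3$ for some fixed choice of the $a_l$.

For the dense chain, take $m=\min\{M,\lfloor cs\rfloor\}$ and $n=\lfloor cs/\alpha^2\rfloor$. After adding a constant to $f_0$, Assumption 3 holds. Lemma 4 gives $K^*\ge c(K_{\rm step}+K_{\rm wait})$ for the group lasso, and also part (c).

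For the valley, take $q=\lfloor cs\rfloor$ and $f_0=Cq$. With $c$ small, Assumption 3 holds, $n$ is of order $s/\epsilon$, and $2n\le s/\epsilon$. For the lasso, draw the $b_l$ independently from all $M$ blocks. Lemma 4 gives part (b).

For the group lasso with $M\ge2n$, draw the $b_l$ without replacement. Then Lemma 4 applies with $m=M/2$ and gives $K^*\ge cK_{\rm scan}$. If $M<2n$, then $M\epsilon\le\min\{M,s\}$, so $K_{\rm scan}\le K_{\rm step}$. This completes part (a). ∎

### B.3 Proof of Theorem 2

We have $\mathbb E\|E^t\|^2\le\theta^2\epsilon^2$ and $L\Delta\le J\theta^2\epsilon^2\le2L\Delta$. Summing Lemma 2 gives
$$\mathbb E\Psi(x^t)\le2\Delta,\qquad \sum_tL^2\,\mathbb E\|d^t\|^2\le2J\theta^2\epsilon^2.\tag{8}$$
The number $Z$ of scans is at most $1+J/I+(8L/\lambda)\sum_t\|d^t\|$. By (8) and Cauchy–Schwarz, $\mathbb EZ\le3J\epsilon/\lambda$.

Let $\tilde E^t=u-\nabla f(y)$ be the error of the scan in force at step $t$. Each scan is decided before its samples are drawn, has mean squared error at most $\theta^2\lambda^2$, and is used for at most $I\le2\lambda/\epsilon$ steps. Thus
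$$\sum_t\mathbb E\|\tilde E^t\|^2\le I\theta^2\lambda^2\,\mathbb EZ\le6J\theta^2\lambda^2.\tag{9}$$

By Markov's inequality, except with probability $(4+128+96)\theta^2<1/6$, the output index satisfies
$$\|E^t\|\le\epsilon/2,\qquad L\|d^t\|\le\epsilon/8,\qquad \|\tilde E^t\|\le\lambda/4.$$
The blocks in $\mathcal W_t$ then contribute at most $\|E^t\|+3L\|d^t\|\le\epsilon$ to $\operatorname{res}(x^{t+1})$. Any other block is zero and has $\|\nabla_jf(x^{t+1})\|\le\lambda/2+\lambda/4+\lambda/8+\lambda/8=\lambda$, so it contributes nothing.

At most $4\|u\|^2/\lambda^2$ blocks have $\|u_j\|>\lambda/2$, and $\|u\|\le\|\nabla f(x^t)\|+\lambda/8+\|\tilde E^t\|$. Together with Lemma 2, (3), (8) and (9), this gives $\mathbb E\sum_t|\mathcal W_t|\le CJ\min\{M,s\}$. The expected number of calls is therefore at most
$$CJ\min\{M,s\}B_\epsilon+MB_\lambda\,\mathbb EZ+2JT\le C(K_{\rm step}+K_{\rm scan}+K_{\rm wait}).$$
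Aborting at six times this bound adds at most $1/6$ to the failure probability. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

Spend $M$ calls on $\nabla f(0)$. Then run Algorithm 1 with each scan replaced by Lemma 7, with $p=1/(6J)$. Replace the test $\|u_j\|>\lambda/2$ by the test that the estimate exceeds $\lambda^2/4$.

Now $E^t=0$. By Lemma 2 and (3), every iterate has $\Psi\le\Delta$ and at most $12s$ nonzero blocks, and $Z\le3J\epsilon/\lambda$ holds surely. With probability at least $5/6$, all estimates are accurate. Then at most $16s$ blocks pass the test, and every other block has $\|\nabla_jf(y)\|\le3\lambda/4$. The residual bound in B.3 applies unchanged, and counting calls proves Theorem 3.

Corollary 1 follows from Theorems 1–3, since $K_{\rm step}$ and $K_{\rm wait}$ stay bounded as $M\to\infty$. ∎

### B.5 Proofs of Milestone Lemmas

#### Proof of Lemma 4

A gradient in one block can depend on hidden coordinates in other blocks, which is what Lemma 7 exploits. We suppress this dependence by randomized rounding. Let $\delta<\epsilon$ be small and $\tau=\sqrt\delta$. In this proof, $O(\cdot)$ and $o(1)$ refer to $\delta\to0$, uniformly in $x$ and $d_0$.

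*Sample losses.* Write $\phi=\chi(\|x\|/r)$ and $z^{<l}=(z_1,\dots,z_{l-1},0,\dots,0)$. Put
$$v_l=\phi\int_0^1\partial_lU(z^{<l}+tz_le_l)\,dt,\qquad\text{so that}\qquad \phi\,U(z)=\phi\,U(z^{<i})+\sum_{l\ge i}z_lv_l.$$
We have $|v_l|\le\kappa$ and $\nabla v_l=O(1)$. If $|z_k|\le2\delta$ for all $k\ge i$, the chain properties give
$$v_i=\bar v_i+O(\delta),\quad\text{where }\bar v_i:=\phi\,\partial_iU(z^{<i}),\qquad v_l=O(\delta)\ \ (l>i).\tag{10}$$

Let $S$ be the floor function convolved with a fixed smooth even density rescaled to $[-\tau,\tau]$. For $\xi$ uniform on $[0,1]$, let $Q_\xi(v)=\Lambda S(v/\Lambda+\xi)$, where $\Lambda=c\sigma^2/\kappa$. The variable $\lfloor t+\xi\rfloor$ has mean $t$ and variance at most $|t|$. By Jensen's inequality,
$$\mathbb EQ_\xi(v)=v,\qquad \mathbb E(Q_\xi(v)-v)^2\le\Lambda|v|+2\Lambda^2\tau.$$
Also $|Q_\xi'|\le C/\tau$. With $\Theta_l=\prod_{k\ge l}\chi(|z_k|/\delta)$, define
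$$F(x;\xi)=f(x)+\sum_l\Theta_l\,z_l\,\big(Q_\xi(v_l)-v_l\big).$$
Then $\mathbb EF=f$ and $\mathbb E\nabla F=\nabla f$.

*Variance.* Write $\chi_k=\chi(|z_k|/\delta)$. Since $1-\chi$ is nonnegative with bounded second derivative, $\chi'^2\le C(1-\chi)$. With all indices at least $l$,
$$\delta^2\|\nabla\Theta_l\|^2\le C\sum_k(1-\chi_k)\prod_{k'\ne k}\chi_{k'}\le C.$$
Hence $\|\nabla(\Theta_lz_l)\|\le C$.

Given $x$, let $i\le n+1$ be least with $|z_k|\le2\delta$ for all $k\ge i$. The terms $l<i$ of $F-f$ vanish near $x$. In the others, differentiating $Q_\xi(v_l)-v_l$ contributes $O(\delta/\tau)=o(1)$. Differentiating $\Theta_lz_l$ contributes, in $L^2$ norm, at most $C\sqrt{\Lambda\kappa}+o(1)$ for $l=i$, and $o(1)$ for $l>i$ by (10). So Assumption 2 holds for small $c$ and $\delta$.

*Form of an answer.* Suppose that $|z_k|<\delta$ for all $k\ge i$. Near $x$ we then have $F=F^{<i}+\sum_{l\ge i}z_lQ_\xi(v_l)$, where
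$$F^{<i}=f_0+\phi\,U(z^{<i})+\sum_{l<i}\Big(\prod_{l\le k<i}\chi_k\Big)z_l\big(Q_\xi(v_l)-v_l\big)$$
involves only $a_1,\dots,a_{i-1}$. Call $\xi$ *exceptional* if $\xi$ or $\xi+\bar v_i/\Lambda$ is within $2\tau$ of an integer. This has probability at most $8\tau$. Otherwise, by (10), each $Q_\xi(v_l)$ with $l\ge i$ is constant near $x$, and it is zero for $l>i$. Thus
$$\nabla F(x;\xi)=\nabla F^{<i}(x;\xi)+\Lambda\lfloor\bar v_i/\Lambda+\xi\rfloor\,e_{a_i}.\tag{11}$$
For such $\xi$, (11) also holds whenever $\|x\|>2r$, since both sides equal $\nabla f_0(x)$.

Call a call *lucky* if one of its samples is within $\kappa/\Lambda$ of an integer. This has probability at most $p=\min\{1,2N\kappa/\Lambda\}$, and $1/p\ge c(1+\sigma^2/(N\kappa^2))$. The last term of (11) appears only in lucky calls to block $b_i$.

*An ideal run.* Pad the method with dummy calls, and treat its output as the point of call $K+T+1$. Put $t_0=-T$, and let $t_i$ be the first lucky call to block $b_i$ after call $t_{i-1}+T$. Call $k$ has *level* $i$ if $t_{i-1}+T<k\le t_i+T$. In the ideal run, calls of level $i$ are answered by the right side of (11).

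A call of level at most $l$ is computed from answers before $t_l$, and none of these involves the position of link $l$. A point of norm at most $2r$ has at most $4r^2/\delta^2$ coordinates of size at least $\delta$. Consider the event that, in the first $K+T+1$ calls, some sample is exceptional, or for some $l$ a point of level at most $l$ has norm at most $2r$ and $|z_l|\ge\delta$. Its probability is at most
$$(K+T+1)\Big(8N\tau+\frac{4nr^2}{\delta^2d_0}\Big).$$
We make this at most $1/12$ by choosing $\delta$ and then $d_0$. Outside this event, the real and ideal runs agree up to call $\min\{K+T+1,\,t_n+T\}$.

*Waiting times.* Call link $i$ *fast* if $t_i\le t_{i-1}+T+m/(8p)<\infty$. Condition on the seed, on $a_1,\dots,a_{i-1}$, and on the samples up to call $t_{i-1}+T$. The block $b_i$ is still uniform on at least $m$ blocks. Until $t_i$, the run agrees with one that stays at level $i$ and omits the last term of (11). That run is independent of $b_i$, so each of its calls is a lucky call to $b_i$ with probability at most $p/m$. Hence link $i$ is fast with probability at most $1/8$.

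By Markov's inequality, with probability at least $3/4$ fewer than half the links are fast. Then $t_n\ge nm/(16p)+(n-1)T>K$, so the output has level at most $n$. The claim follows, since $3/4-1/12=2/3$.

Under uniform sampling, each call is a lucky call to $b_i$ with probability at most $p/M$, independently of earlier blocks and samples. The same count then applies with $M$ in place of $m$. ∎

#### Proof of Lemma 5

The chain properties follow from $\omega(0)=\omega'(0)=0$, the compact supports of $\omega'$ and $\beta'$, and the tridiagonal form of $\nabla^2U$. We have $|U|\le Cn\alpha^2$. Each summand of $f_0$ is at least $-4$ and equals $9/2$ at zero. This bounds the gap.

Let $\|x\|<r$ and $\operatorname{res}(x)\le\alpha/2$. For any subgradient $p_j$ of $\|x_j\|$, we have $\|p_j-\nabla H(x_j)\|\le1$. So the anchor coordinate of each block $j\le m$ is at least $2-\alpha/2>1$, and hence $p_j=\nabla H(x_j)$. It follows that $|z_l+\partial_lU|\le\alpha/2$ for all $l$. If $z_{l-1}\ge2\alpha>z_l$, however, then
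$$z_l+\partial_lU\le z_l-\alpha\beta'(z_l/\alpha)\le-\alpha.$$
By induction, $z_n\ge2\alpha$. ∎

#### Proof of Lemma 6

No constant in this proof depends on $\alpha$.

*Local formulas.* Let $V_i=\{\psi_i>0\}=\{\|z_{-i}\|<1,\ z_i>-1,\ z_{i+1}>-1\}$. The *tube* is the set where $\rho>6$ and $z$ lies in some $V_i$. Outside the tube, $\Gamma W$ vanishes with all its derivatives.

On $V_i$ we have $w_{i-1}=\omega(z_i)$, $w_{i+2}=\omega(z_{i+1})$ and $w_i=w_{i+1}$, and all other weights are zero. If also $\rho>6$, then $z_i+z_{i+1}>4$. So the largest coordinate exceeds $2$, $w_i=w_{i+1}=1$, and
$$\begin{aligned}\rho&=z_i+z_{i+1}+\omega(z_i)z_{i-1}+\omega(z_{i+1})z_{i+2},\\ \rho(\mu-i)&=z_{i+1}-\omega(z_i)z_{i-1}+2\omega(z_{i+1})z_{i+2}.\end{aligned}\tag{12}$$
Hence, in the tube, $|\mu-i|\le2$, $\|z\|\le C\rho$ and $\|\nabla\mu\|\le C/\rho$, and the first two derivatives of $\rho$ and $\mu$ are bounded by $C$. At most two of the $\psi_l$ are nonzero there, because $\{l,l+1\}$ must contain the index of the largest coordinate.

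The functions $\Phi'$, $\chi'$ and $R_0$ have bounded support. With (6), it follows that $R\ge0$ and that $R$, $\|\nabla R\|$, $\|\nabla^2R\|$ and $|\langle\nabla R,z\rangle|$ are at most $C$. Each stage occurs in at most two terms of (7), so $U$ satisfies the required bounds.

If $z_k=\dots=z_{n_0}=0$ and $l>k$, then $w_l=0$, and $\partial_l$ annihilates every weight, every $\psi_i$ and $R_0$. So $\partial_lR=0$. In (7), all later stages are multiplied by factors that vanish near $z$. Thus $U$ is a chain.

*Reduction to one stage.* Let $\|x\|<r$, $\operatorname{res}(x)\le\gamma/2$ with $\gamma=c\alpha$, and $g=-\nabla U(z)$. Then
$$g_k\le1+\gamma\ \text{ for all }k,\qquad |g_k-\operatorname{sign}z_k|\le\gamma\ \text{ if }z_k\ne0.\tag{13}$$
This is immediate for the lasso. For the group lasso, the gradient in block $j=b_k$ is supported on $a_k$. If $x_j\neq0$, the rest of the unit vector $x_j/\|x_j\|$ has norm at most $\gamma/2$. Its entry at $a_k$ is then within $\gamma/2$ of $\operatorname{sign}z_k$, which gives (13).

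By induction on the stages, it suffices to prove the following. If $z\in\mathbb R^{n_0}$ satisfies (13) with $g=\nabla R(z)+\pi e_{n_0}$, where $\pi\ge0$ and $\pi=0$ unless $9<z_{n_0}<10$, then $z_{n_0}\ge10$. In the tube, with $\nu=\Gamma W_\rho\ge0$,
$$\partial_k(\Gamma W)=\nu\,\partial_k\rho+W\partial_k\Gamma+\Gamma W_\mu\,\partial_k\mu,\tag{14}$$
and the last term is at most $C\alpha$ in absolute value.

*Step 1: $z\ge0$.* If $z_k<0$, then $\partial_k\Gamma\ge0$ and $\partial_k\rho=w_k\ge0$. Also $\partial_kR_0\ge-1/4$ by the choice of $\ell$. So $g_k\ge-1/4-C\alpha$, contradicting (13).

Since $z\ge0$, we now have $\partial_k\psi_l\le0$, with equality for $k\in\{l,l+1\}$. Likewise $\partial_kR_0\le0$ for $k\ne1$.

*Step 2: $z$ lies in the tube.* At $z=ae_1$, we have $g_1\ge3-C\alpha$ for $0\le a\le7$ because of $R_0$, and $g_1\ge4-C\alpha$ for $7\le a\le8$ by (6). At $z=ae_{n_0}$ with $9\le a\le10$, we have $g_{n_0}\ge4-C\alpha$. All these points violate (13).

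It follows that some $k$ has $z_k>0$ and $g_k\le\partial_k(\Gamma W)$. Indeed, if $\pi>0$, then $z\notin\operatorname{supp}R_0$, and we take any positive coordinate other than $n_0$. If $\pi=0$, we take any positive coordinate other than $1$. If there is none, then $z=ae_1$ with $a>8$ and $\beta'(a)=0$, and we take $k=1$.

For this $k$, $\partial_k(\Gamma W)\ge1-\gamma$. So $z$ is in the tube, and (14) gives $\nu\ge c$. By (6), $\Phi'(\rho)\ge c$ as well, and therefore
$$\nu\ge c,\qquad\Gamma\ge c,\qquad\Phi(\rho)\ge c,\qquad\rho\le\ell+2.\tag{15}$$
Let $k^*$ be the index of a largest coordinate. Then $z_{k^*}>2$, $\partial_{k^*}\Gamma=0$, $\partial_{k^*}\rho\ge1$ and $\partial_{k^*}R_0\ge-1/4$.

*Step 3: the support is short.* We claim that
$$z_k>0\quad\Longrightarrow\quad\max\{z_{k-1},z_k,z_{k+1}\}>1.\tag{16}$$
Otherwise $\partial_k\rho=\partial_k\mu=0$, and $\pi$ does not act on $k$. Also $\partial_kR_0\le0$, because for $k=1$ we would have $k^*\ge3$ and $z\notin\operatorname{supp}R_0$. Then $g_k\le0$, contradicting (13). In particular, if $z\in V_l$, its support lies in $\{l-1,\dots,l+2\}$.

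*Step 4: $z$ lies on the ridge or the floor.* Suppose that $\Gamma<1/2$. Then $z\notin\operatorname{supp}R_0$, since $\psi_1=1$ on that support. By (15), some $i$ has $c\le\psi_i<1/2$, and so $\chi'(2\|z_{-i}\|)\le-c$. By Step 3, some $k\in\{i-1,i+2\}$ has $z_k\ge\|z_{-i}\|/2>0$. Thus
$$\partial_k\Gamma\le(1-\Gamma)\,\partial_k\psi_i\le-c.$$
Since $\partial_k\rho\le1\le\partial_{k^*}\rho$, (14) and (15) give $g_{k^*}-g_k\ge c-C\alpha>2\gamma$, contradicting (13). Hence $\Gamma\ge1/2$.

If $7\le\rho\le\ell+1$, then $\nu\ge2$ and $g_{k^*}\ge7/4-C\alpha$, which is again impossible. Recall that $W_\mu=\alpha\Phi(\Phi-9)$, with $\Phi(7)\le8$ and $\Phi(\ell+1)\ge10$. Two cases remain:
$$\rho>\ell+1\ \text{ and }\ W_\mu\ge c\alpha\quad\text{(floor)},\qquad\qquad \rho<7\ \text{ and }\ W_\mu\le-c\alpha\quad\text{(ridge)}.$$

*Step 5: on the floor, mass moves forward.* Here $z\notin\operatorname{supp}R_0$, since (12) would give $\rho\le\ell+1/2$. Let $k$ be the first index of the support. If $k=n_0$, then $z_{n_0}=\rho>10$ and we are done. Otherwise put $D=\partial_{k+1}-\partial_k$.

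By Step 3, $z\in V_l$ implies $l\in\{k-1,k,k+1\}$. If $z\in V_{k-1}$, then $z_k$ is the only coordinate above $1$. By (16) the support lies in $\{k,k+1\}$, so $\psi_k=\Gamma=1$ and $\nabla\Gamma=0$. If $z\notin V_{k-1}$, only $\psi_k$ and $\psi_{k+1}$ can be nonzero, and $D\psi_k=0$, $D\psi_{k+1}\ge0$. In both cases $D\Gamma\ge0$, and (12) holds with $i=k$ or $i=k+1$.

- For $i=k$, using $z_{k-1}=0$, we get $D\rho=\omega'(z_{i+1})z_{i+2}\ge0$ and $D[\rho(\mu-i)]=1+2D\rho$.
- For $i=k+1$, we get $D\rho=1-\omega(z_i)+\omega'(z_i)z_{i-1}\ge0$ and $D[\rho(\mu-i)]=1-D\rho$.

Since $|\mu-i|\le2$, both cases give $\rho\,D\mu\ge1-3D\rho$. As $k<n_0$, the term $\pi$ can only increase $g_{k+1}-g_k$. For small $\alpha$, (14) and (15) yield
$$g_{k+1}-g_k\ge\nu\,D\rho+\frac{\Gamma|W_\mu|}{\rho}(1-3D\rho)\ge\frac{\Gamma|W_\mu|}\rho\ge c\alpha.\tag{17}$$
But (13) gives $g_{k+1}-g_k\le2\gamma$. This is a contradiction once $\gamma/\alpha$ is a small enough constant.

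*Step 6: on the ridge, mass moves backward.* Here every coordinate is below $7$, so $\pi=0$. Let $k$ be the last index of the support. By Step 2, $k>1$. Put $D=\partial_{k-1}-\partial_k$.

Reversing the order of the coordinates preserves $\Gamma$, $\rho$ and (16), and replaces $\mu$ by $n_0+1-\mu$. The computation in Step 5 therefore gives $D\Gamma\ge0$, $D\rho\ge0$ and $-\rho\,D\mu\ge1-3D\rho$.

If $z\in\operatorname{supp}R_0$, then $k\in\{2,3\}$ and $z_1+z_2<7$. The last factor of $R_0$ is then constant near $z$, so $\partial_1R_0\ge0=\partial_2R_0\ge\partial_3R_0$. Thus $DR_0\ge0$ in every case. Hence $g_{k-1}-g_k$ obeys the lower bound in (17), contradicting (13). ∎

#### Proof of Lemma 7

Assumption 3 gives $L\|y\|\le L\Delta/\lambda=s\lambda$, and (3) gives $\|\nabla f(0)\|\le2s\lambda$. Let $G$ be a standard Gaussian vector in $\mathbb R^d$, let $\zeta_1,\dots,\zeta_M$ be independent fair bits, and put $w=(\zeta_jG_j)_j$. For $t\in[0,1]$ and a small $\delta>0$, define
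$$Y(t)=\langle w,\nabla f(0)\rangle+\frac{\langle y,\ \nabla f(ty+\delta w)-\nabla f(ty-\delta w)\rangle}{2\delta}.$$
Only the nonzero blocks of $y$ need to be queried, so $Y(t)$ costs at most $24s$ calls.

For fixed $\zeta$ and $t$, $Y(t)$ is an odd, $3s\lambda$-Lipschitz function of $G$. Gaussian concentration gives $\Pr(|Y(t)|>a)\le2\exp(-a^2/(18s^2\lambda^2))$, and hence $\mathbb EY(t)^4\le Cs^4\lambda^4$. Moreover,
$$\int_0^1Y(t)\,dt=\langle w,\nabla f(0)\rangle+\frac{f(y+\delta w)-f(y-\delta w)}{2\delta}-\frac{f(\delta w)-f(-\delta w)}{2\delta},$$
which is within $L\delta\|w\|^2$ of $\langle w,\nabla f(y)\rangle$.

Draw $t,t'$ independently and uniformly from $[0,1]$, and set $X_j=2(2\zeta_j-1)Y(t)Y(t')$. Then $\mathbb EX_j^2\le Cs^4\lambda^4$. As $\delta\to0$,
$$\mathbb EX_j\ \longrightarrow\ 2\,\mathbb E\Big[(2\zeta_j-1)\sum_l\zeta_l\|\nabla_lf(y)\|^2\Big]=\|\nabla_jf(y)\|^2.$$
By (3), the error is bounded in terms of $\delta,d,L,\Delta$ alone, so the method can choose $\delta$ to make it at most $\lambda^2/16$.

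One draw provides $X_j$ for every $j$. By Chebyshev's inequality, a mean of $Cs^4$ draws is within $\lambda^2/16$ of $\mathbb EX_j$ with probability at least $3/4$. The median of $C\log(M/p)$ such means fails with probability at most $p/M$. A union bound over $j$ completes the proof. ∎
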